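# Closed-loop Nash equilibria of disordered differential games at weak coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a game among $N$ controlled diffusions with Gaussian couplings of size $\beta/\sqrt N$, in which every player observes the others and reacts to them. We assume smooth bounded interactions and potentials, bounded controls with a strongly convex cost and a smooth Hamiltonian, and $\beta$ below a threshold independent of $N$. We prove that all closed-loop Nash equilibria, exact or with vanishing average regret, have the same limit as $N\to\infty$. The strategies are given by Thouless–Anderson–Palmer equations for the players' forecasts. A typical player solves a self-consistent control problem in which the population reacts to what it expects that player to do. Urbani conjectured that the replica symmetric equations of disordered optimal control also describe the game. We show that they do not, both in a bounded example and in a short-horizon linear-quadratic case of his original model.

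## Introduction

In a stochastic differential game, each of $N$ players steers a noisy trajectory and pays a cost that depends on the others. When the players observe each other, the natural solution is a closed-loop Nash equilibrium. It is described by $N$ coupled Hamilton–Jacobi–Bellman (HJB) equations in $N$ variables. For couplings of order $1/N$, mean field game theory [1,2] replaces this system by a problem for one player. The proofs of this reduction [3,4] rest on the fact that the population barely reacts when a single player deviates.

This fact fails at the spin glass scale. A deviation moves each opponent by $N^{-1/2}$, and these displacements return to the deviator as a field of order one. Urbani [5] studied the cooperative control problem at this scale with the replica method, and obtained a self-consistent HJB equation for one agent. He conjectured that it also describes a typical player of the corresponding game, and proposed the cavity method as a way to prove it.

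To our knowledge, the existing closed-loop theory does not reach this regime. Cirant, Jackson and Redaelli [6] show that closed-loop and open-loop equilibria of monotone games are close when $(\max_i\sum_jJ_{ij}^2)(\sum_{i,j}J_{ij}^2)$ is small. Here this quantity is of order $\beta^4N$. Lacker and Soret [7] solve a linear-quadratic game beyond the mean field regime, on transitive graphs. Dynamical mean field theory treats couplings of size $N^{-1/2}$ when the dynamics is prescribed, as in Langevin dynamics [8] or learning rules [9].

We identify the closed-loop limit and prove convergence to it, for a nonlinear version of the model of [5] with smooth bounded data, bounded controls and small $\beta$ (Theorems 1 and 2). No monotonicity is assumed. The result covers all approximate equilibria, including path-dependent ones. We then disprove the conjecture in two examples (Theorem 3). Thus the reactions of the players to each other, which vanish in ordinary mean field games, change the limit at this scale.

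The proof borrows several ideas. As in [3], we compare an unknown equilibrium with an approximate solution of the Nash system, and as in [4] we treat a deviation as a change of measure. Our approximate solution is built from Thouless–Anderson–Palmer (TAP) equations [10]. Following TAP equations along a diffusion is familiar from sampling algorithms [11,12]. An equilibrium depends on the couplings in an unknown way, so we need random matrix estimates that hold for all diagonal perturbations at once. We obtain them by the concentration and net argument of [13]. The initial fields are handled by Stein's method, as in [14].

The paper is organized as follows. Section I defines the game. Section II introduces and solves the effective problem, and states the convergence theorems. Section III proves them. Section IV compares the limit with the equations of [5].

## I. A simple model of a disordered differential game

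The players move according to
$$dX^i_t=\alpha^i_t\,dt+dB^i_t,\qquad X^i_0=0,\qquad 0\le t\le T,$$
with independent Brownian motions $B^i$. A strategy $\alpha^i$ is a progressively measurable function of the path of $(X^1,\dots,X^N)$, with values in a compact interval $A$. It may depend measurably on the couplings $J$. Girsanov's theorem associates a law $P^\alpha$ with each profile $\alpha$. Player $i$ pays
$$\mathcal C_i(\alpha)=E^\alpha\Big[\int_0^T\big(L(\alpha^i_t)+\nu(X^i_t)\big)dt+\phi(X^i_T)+\int f(X^i_t)\sum_jJ_{ij}f(X^j_t)\,\lambda(dt)\Big].\tag{1}$$
We make the following assumptions.

* **(A1)** The functions $\nu,\phi,f$ are smooth and bounded, with bounded derivatives, and $|f|\le1$. The measure $\lambda$ is a probability measure on $(0,T]$.
* **(A2)** $L$ is continuous on $A$ and $L(u)-u^2/2$ is convex. The Hamiltonian $L^*(p)=\max_{u\in A}\{-up-L(u)\}$ is smooth, with bounded derivatives of every positive order.
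* **(A3)** $J_{ii}=0$. The pairs $(J_{ij},J_{ji})$, $i<j$, are independent centered Gaussian vectors with variances $\beta^2/N$ and correlation $\rho\in[-1,1]$.

Assumption (A2) allows $L(u)=u^2/2$ on an arbitrarily large interval. The model of [5] has $A=\mathbb R$, $L(u)=u^2/2$, $f(x)=x$, $\rho=1$ and $\lambda(dt)=dt/T$, with $\beta$ equal to $T$ times its coupling constant. Small $\beta$ therefore means weak coupling or a short horizon.

We write $\mathbb E$ for the average over both disorder and noise. The average regret of a profile is
$$\varepsilon(\alpha)=\mathbb E\,\frac1N\sum_i\Big[\mathcal C_i(\alpha)-\inf_\gamma\mathcal C_i(\gamma,\alpha^{-i})\Big].$$
Exact equilibria have $\varepsilon=0$. When player $i$ deviates, the others keep their feedback rules, and so react to the deviation.

*Notation.* The norm $|\cdot|$ is Euclidean, also for matrices and tensors, and a colon denotes the scalar product of matrices. For a family $(y^i)_{i\le N}$ we set $\langle y\rangle=N^{-1}\sum_iy^i$ and $\|y\|=\langle|y|^2\rangle^{1/2}$. Constants $C$ depend only on $L,\nu,\phi,f$ and an upper bound for $T$. Constants $C_*$ may also depend on $\lambda$ and $\beta$. We take $N\ge2$ and put $\eta_N=\sqrt{\log N/N}$.

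## II. The structure of the solution

### A. The effective player

We first take $\lambda=\sum_{k=1}^n\lambda_k\delta_{t_k}$ with $t_1<\dots<t_n$. General $\lambda$ will follow because the constants $C$ do not depend on $n$. Set $\ell_k(x)=\sqrt{\lambda_k}f(x)\mathbf e_k\in\mathbb R^n$, and let $\Pi_t$ be the projection on the coordinates with $t_k>t$.

The effective state is $z=(x,h)\in\mathbb R\times\mathbb R^n$, where $h$ is a cavity forecast of the fields at the times $t_k$. It evolves according to
$$dx_t=a(t,z_t)\,dt+dB_t,\qquad dh_t=w(t,z_t)\,dt+\kappa_t^{1/2}dW_t,\tag{2}$$
with $x_0=0$ and $h_0\sim\mathcal N(0,Q)$. The Brownian motions $B,W$ and the variable $h_0$ are independent. We write $E$ for the expectation over this process and $\nabla$ for the derivative in $h$. Let
$$\mathcal L=\partial_t+\tfrac12\partial_x^2+a\,\partial_x+\tfrac12\kappa_t:\nabla^2+w\cdot\nabla .$$
The value $V(t,z)\in\mathbb R$ and the forecast $M(t,z)\in\mathbb R^n$ solve, between the times $t_k$,
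$$\mathcal LV+L(a)+\nu=0,\qquad a=-(L^*)'(V_x),\qquad \mathcal LM=0.\tag{3}$$
They are right-continuous in time, with $V(T)=\phi$, $M(T)=0$ and
$$V(t_k-)=V(t_k)+\ell_k\cdot h,\qquad M(t_k-)=M(t_k)+\ell_k.\tag{4}$$
The coefficients are fixed by the following self-consistency conditions, in which $M$ is evaluated at $(t,z_t)$ under the expectations:
$$\begin{gathered}
w=-\dot b_tM,\qquad b_t=\rho\beta^2E[\nabla M],\qquad Q=\beta^2E[MM^{\mathsf T}]\big|_{t=0},\\
\kappa_t=\beta^2E\big[M_xM_x^{\mathsf T}+\nabla M\,\kappa_t\,\nabla M^{\mathsf T}\big].
\end{gathered}\tag{5}$$

The vector $M$ is what the population expects the player to do, and $w$ is its reaction to that expectation. The player optimizes with the function $M$ taken as given, but knows that moving $x$ changes its value.

### B. Main results

Given a solution of (2)–(5), we attach fields $H^i_t\in\mathbb R^n$ to any path of the $N$ players through the TAP equations
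$$H^i_t=\sum_jJ_{ij}m^j_t-b_tm^i_t,\qquad m^i_t=M(t,X^i_t,H^i_t)+\sum_{t_k\le t}\ell_k(X^i_{t_k}).\tag{6}$$
For small $\beta$ they have a unique solution when $\|J\|_{\rm op}\le4\beta$. Otherwise we put $H^i=0$. The **TAP profile** is
$$\hat\alpha^i_t=a(t,X^i_t,H^i_t).$$

**Theorem 1.** *Assume (A1)–(A3). There is $\beta_0>0$, depending only on $L,\nu,\phi,f$ and an upper bound for $T$, such that the following holds for $\beta\le\beta_0$ and every finitely supported $\lambda$. The system (2)–(5) has a solution. Let $\mu$ be the law of its path $x$, and let $r=EV(0,z_0)$.*

*(a) The TAP profile satisfies $\varepsilon(\hat\alpha)\le C_*\eta_N^2$.*

*(b) Every profile $\alpha$ satisfies, along its own trajectories,*
$$\mathbb E\int_0^T\|\alpha_t-\hat\alpha_t\|^2dt\le C\varepsilon(\alpha)+C_*\eta_N^2 .$$

*(c) Let $\Psi(x)=\prod_l\psi_l(x_{s_l})$ be a finite product with $\psi_l\in C_b^\infty(\mathbb R)$. For every profile $\alpha$, with $\varepsilon=\varepsilon(\alpha)$,*
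$$\mathbb E|\langle\Psi(X)\rangle-\mu(\Psi)|\le C_\Psi(\sqrt\varepsilon+C_*\eta_N),\qquad \mathbb E|\langle\mathcal C(\alpha)\rangle-r|\le C(\varepsilon+\sqrt\varepsilon)+C_*\eta_N,$$
*where $C_\Psi$ does not depend on $\lambda$.*

For general $\lambda$, let $\lambda^{(p)}$ be its image under rounding up to a multiple of $T/p$. Let $\mu_p$ and $r_p$ be the law and value given by Theorem 1 for $\lambda^{(p)}$.

**Theorem 2.** *Assume (A1)–(A3) and $\beta\le\beta_0$, with $\lambda$ arbitrary. Then $\mu_p$ converges weakly to a law $\mu$, and $r_p$ converges to a number $r$. There exist profiles $\alpha^N$ with $\varepsilon(\alpha^N)\to0$. For every such sequence, $N^{-1}\sum_i\delta_{X^i}\to\mu$ weakly in probability, and $\langle\mathcal C(\alpha^N)\rangle\to r$ in $L^1$.*

### C. Solving the effective problem

Call $(w,\kappa,Q)$ *admissible* if it satisfies three conditions:

* $\kappa_t$ and $Q$ are positive semidefinite with trace at most one. Moreover $|w_x|\le1$ and $|\nabla^jw|\le1$ for $0\le j\le4$.
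* $w$ and $\kappa$ are continuous, up to the endpoints, on each of the intervals into which the $t_k$ divide $[0,T]$.
* $\kappa_t=\Pi_t\kappa_t\Pi_t$ and $w(t,x,h)=\Pi_tw(t,x,\Pi_th)$.

Bounds on derivatives are understood in the weak sense.

**Lemma 1.** *For admissible data, (3)–(4) has a unique classical solution with $|V|+|V_x|\le C(1+|h|)$, $|M|\le1$ and*
$$|\nabla^jV|+|\nabla^jM|+|\nabla^{j-1}M_x|\le C\ \ (1\le j\le4),\qquad|\nabla^jV_x|\le C\ \ (1\le j\le3).\tag{7}$$
*It depends on $h$ only through $\Pi_th$, and $M=\Pi_tM$.*

*Let $\psi(x,h)$ be continuous and vector valued, with $|\nabla^j\psi|\le1$ for $0\le j\le3$. The solution of $\mathcal L\varphi=0$, $\varphi(\tau)=\psi$, without jumps, satisfies*
$$|\nabla^j\varphi|\le C\ \ (0\le j\le3),\qquad|\nabla^j\varphi_x|\le C(\tau-t)^{-1/2}\ \ (0\le j\le2).\tag{8}$$
*If also $|\nabla^j\psi_x|\le1$ for $0\le j\le2$, the factor $(\tau-t)^{-1/2}$ can be omitted.*

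*Proof.* First take $w,\psi$ smooth and $\kappa$ uniformly positive. The equations are then uniformly parabolic with a Lipschitz nonlinearity. They have solutions that are smooth in space, and the norms above are finite. We bound these norms independently of $\kappa$ and $n$.

Suppose that $\mathcal Lu=-F$, that $u(T)=0$, and that the jumps of $u$ are $\ell_k$ or zero. By orthogonality, $|\sum_k\ell_k(y_k)|\le1$ and $|\sum_k\ell_k'(y_k)|\le C$ for all points $y_k$. Hence
$$|u(t,z)|\le1+E_{t,z}\int_t^T|F|\,ds,\tag{9}$$
$$E_{t,z}\int_t^T|u_x|^2ds\le C(1+\sup|u|)\Big(1+\sup|u|+E_{t,z}\int_t^T|F|\,ds\Big),\tag{10}$$
$$\sup_z|u_x(t)|\le C+C\int_t^T\frac{\sup_z(|u_x|+|\nabla u|+|F|)(s)}{\sqrt{s-t}}\,ds.\tag{11}$$
The first two bounds follow from Itô's formula for $u$ plus its accumulated jumps, and for the square of this process. The third is Duhamel's formula for $\partial_t+\frac12\partial_x^2+\frac12\kappa_t:\nabla^2$.

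For $u=\nabla^jV$, the source $F$ consists of two kinds of terms:

* contractions of $\nabla^lw$ with $\nabla^{j-l+1}V$, for $1\le l\le j$;
* bounded multiples of products of at least two factors $\nabla^lV_x$, $l\ge1$, whose orders add up to $j$.

We show by induction on $j=1,\dots,4$ that $\nabla^jV$ and $E_{t,z}\int|\nabla^jV_x|^2$ are bounded, and that $\nabla^lV_x$ is bounded for $1\le l<j$. At step $j$, each product has at most two factors of order $j-1$, and its other factors are bounded. The expected time integrals of the products are therefore bounded by the previous step. Now (9) and Gronwall's lemma bound $\nabla^jV$, and (10) gives the integral bound. For $j\ge2$, (11) with $u=\nabla^{j-1}V$ and the weakly singular Gronwall lemma bound $\nabla^{j-1}V_x$. This completes the induction.

In particular $\nabla^la$ is bounded for $l\le3$, and $E_{t,z}\int|\nabla^4a|\le C$. Duhamel's formula in $x$ at fixed $h$ gives $|V|+|V_x|\le C(1+|h|)$.

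The bound $|M|\le1$ is (9). For $u=\nabla^jM$, the source consists of the terms $\nabla^lw\,\nabla^{j-l+1}M$ and $\nabla^la\,\nabla^{j-l}M_x$, with $1\le l\le j$. Once the lower orders are bounded, (9) for $\nabla^jM$ and (11) for $\nabla^{j-1}M$ form a linear Gronwall inequality for $\sup|\nabla^jM|+\sup|\nabla^{j-1}M_x|$. This proves (7). The same induction proves (8), with the first term in (11) replaced by $C(\tau-t)^{-1/2}$ when $\psi_x$ is not controlled.

For general data, mollify $w$ and $\psi$, and add a vanishing multiple of the identity to $\kappa$. At fixed $h$, each $u\in\{V,\nabla V,M,\nabla M\}$ solves a one-dimensional heat equation with source bounded by $C_*(1+|h|)$. So $u$ and $u_x$ are Hölder continuous on each time interval, locally in $h$ and uniformly over the data. The source is then Hölder in $x$, and Schauder estimates give continuous $u_{xx}$ and $\partial_tu$ inside each interval. The same holds for $\varphi$ when $t<\tau$. Compactness gives classical solutions.

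Finally, the verification theorem identifies $V$ with the value of a control problem, and the Feynman–Kac formula determines $M$ and $\varphi$. This gives uniqueness and the statements about $\Pi_t$. ∎

**Lemma 2.** *For $\beta\le\beta_0$, the system (2)–(5) has a solution with admissible data, and $|b_t|+|\dot b_t|+\operatorname{tr}\kappa_t+\operatorname{tr}Q\le C\beta^2$.*

*Proof.* Given admissible data, take $V,M$ from Lemma 1. Equation (2) has a unique weak solution, because $h$ is determined by $(x,W,h_0)$ and the drift of $x$ is bounded. Define $Q'=\beta^2E[MM^{\mathsf T}]|_{t=0}$. Define $\kappa'$ and $c$ by the linear equations
$$\kappa'_t=\beta^2E[M_xM_x^{\mathsf T}+\nabla M\kappa'_t\nabla M^{\mathsf T}],\qquad c_t=\rho\beta^2E[-M_x\nabla a^{\mathsf T}+\nabla M\,c_t\nabla M].\tag{12}$$
For small $\beta$ both are contractions, and $\operatorname{tr}Q'+\operatorname{tr}\kappa'_t+|c_t|\le C\beta^2$. Put $w'=-c_tM$. By (7), the triple $(w',\kappa',Q')$ is admissible.

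The admissible triples form a closed convex set for locally uniform convergence on each time interval. The Hölder bounds in Lemma 1 show that the image of our map is relatively compact. Compactness and the uniqueness of (2)–(4) show that the map is continuous. The Schauder–Tychonoff theorem gives a fixed point.

At this fixed point set $b_t=\rho\beta^2E\nabla M$. It is continuous, since the jumps of $M$ do not depend on $h$. As $\mathcal L\nabla M=-M_x\nabla a^{\mathsf T}+\nabla M\,c_t\nabla M$, Itô's formula and (12) give $\dot b=c$. ∎

## III. The cavity approach

We fix the solution of Lemma 2. We decrease $\beta_0$ finitely many times below, always in terms of constants $C$ only.

The standard bound on Gaussian matrices, applied to the symmetric and antisymmetric parts of $J$, shows that $\|J\|_{\rm op}\le3\beta$ outside an event of exponentially small probability. We use Gaussian concentration and the integration by parts formula
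$$\mathbb E[J_{ij}F]=\frac{\beta^2}N\,\mathbb E[(\partial_{ij}+\rho\,\partial_{ji})F],\qquad i\ne j,\tag{13}$$
where $\partial_{ij}$ differentiates in the single entry $J_{ij}$.

The functions involved are defined on the convex set $\mathcal B=\{\|J\|_{\rm op}\le4\beta\}$, where they and their gradients are polynomially bounded in $N$. To apply (13), we multiply them by a Lipschitz cutoff equal to one when $\|J\|_{\rm op}\le3\beta$. To apply concentration, we compose them with the projection on $\mathcal B$. Both operations cause exponentially small errors, which we omit.

### A. The diagonal of the response

Let $C_0$ bound $|\nabla M|$ and $|M_x|^2$, and assume $10\beta C_0\le1$ and $|b_t|\le\beta$. Consider an $n\times n$ matrix $b$ with $|b|\le\beta$, and block diagonal matrices $D,\Lambda$ with $N$ blocks of size $n$ satisfying $|D_i|,|\Lambda_i|\le C_0$. For $J\in\mathcal B$ define
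$$K=J\otimes I_n-I_N\otimes b,\qquad R=(I-DK)^{-1},\qquad S=(I-KD)^{-1},\qquad G=KR=SK.$$
Then $R=I+DG$ and $S=I+GD$. Also $\|R\|_{\rm op},\|S\|_{\rm op}\le2$ and $\|G\|_{\rm op}\le10\beta$. For a block matrix, $\langle\cdot\rangle$ denotes the average of the diagonal blocks. Put
$$g^i=G_{ii},\qquad k^i=(G\Lambda G^{\mathsf T})_{ii},\qquad\Delta=\rho\beta^2\langle RD\rangle-b .$$

**Lemma 3.** *There is an event $\Omega\subset\{\|J\|_{\rm op}\le3\beta\}$, of probability at least $1-C_*e^{-N/C_*}$, on which the following bounds hold simultaneously for all such $b,D,\Lambda$ and all $n\times n$ matrices $\kappa$:*
$$\|g\|+|\Delta|\le C\big|b-\rho\beta^2\langle D\rangle\big|+C_*\eta_N,\tag{14}$$
$$\|k-\kappa\|\le C\big|b-\rho\beta^2\langle D\rangle\big|+C\big|\kappa-\beta^2\langle\Lambda+D\kappa D^{\mathsf T}\rangle\big|+C_*\eta_N.\tag{15}$$

*Proof.* Define the residuals
$$\mathsf r^i=g^i-\Delta R_{ii},\qquad \mathsf s^i=k^i-\Delta(R\Lambda G^{\mathsf T})_{ii}-\beta^2\langle R\Lambda R^{\mathsf T}\rangle S_{ii}^{\mathsf T}.$$
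We first take $b,D,\Lambda$ deterministic. We have $\partial_{ij}R_{pq}=(RD)_{pi}R_{jq}$ and $\partial_{ij}G_{pq}=S_{pi}R_{jq}$. With $P=R\Lambda G^{\mathsf T}$, this gives
$$\begin{aligned}
(\partial_{ij}+\rho\partial_{ji})R_{ji}&=\rho(RD)_{jj}R_{ii}+(RD)_{ji}R_{ji},\\
(\partial_{ij}+\rho\partial_{ji})P_{ji}&=\rho(RD)_{jj}P_{ii}+(R\Lambda R^{\mathsf T})_{jj}S_{ii}^{\mathsf T}+(RD)_{ji}P_{ji}+\rho(R\Lambda R^{\mathsf T})_{ji}(S^{\mathsf T})_{ji}.
\end{aligned}$$
By Cauchy–Schwarz, each product of two blocks with indices $ji$ has a sum over $j$ bounded by $C_*$. Apply (13) to
$$g^i=\sum_jJ_{ij}R_{ji}-bR_{ii},\qquad k^i=\sum_jJ_{ij}P_{ji}-bP_{ii}.$$
The missing term $j=i$ costs $C_*/N$, so $|\mathbb E\mathsf r^i|+|\mathbb E\mathsf s^i|\le C_*/N$.

Let $(U^i)$ be matrices with $\|U\|\le1$. On $\mathcal B$, the matrices $R,S,G$ are $C_*$-Lipschitz functions of $J$ for the Euclidean norms. So $\langle U:\mathsf r\rangle$ and $\langle U:\mathsf s\rangle$ are $C_*N^{-1/2}$-Lipschitz. The entries of $J$ have variance $\beta^2/N$. Hence each of these functions deviates from its mean by more than $y$ with probability at most $2e^{-N^2y^2/C_*}$.

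Both functions are $C_*$-Lipschitz in $(b,D,\Lambda,U)$. These parameters have an $N^{-2}$-net with at most $e^{C_*N\log N}$ points. Take $y$ to be a large multiple of $\eta_N$. A union bound gives an event $\Omega$ on which $\|\mathsf r\|+\|\mathsf s\|\le C_*\eta_N$ for all parameters.

Since $\langle RD\rangle=\langle D\rangle+\langle DgD\rangle$, we have
$$|\Delta|\le|b-\rho\beta^2\langle D\rangle|+C\beta^2\|g\|,\qquad\|g\|\le2|\Delta|+\|\mathsf r\|.$$
This proves (14) for small $\beta$. Next,
$$|S_{ii}-I|+\big|(R\Lambda R^{\mathsf T})_{ii}-\Lambda_i-D_ik^iD_i^{\mathsf T}\big|\le C|g^i|.$$
The definition of $\mathsf s$ therefore gives
$$\|k-\kappa\|\le C\beta^2\|k-\kappa\|+\big|\kappa-\beta^2\langle\Lambda+D\kappa D^{\mathsf T}\rangle\big|+C(|\Delta|+\|g\|)+\|\mathsf s\|,$$
and (15) follows. ∎

Until the end of Section III D we work on $\Omega$. Its complement contributes exponentially little to Theorem 1, because the controls are bounded and $|\mathcal C_i|\le C(1+\sqrt N\|J\|_{\rm op})$.

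### B. The forecasts along a trajectory

Equation (6) is a contraction in $H$, since $\|K\|_{\rm op}C_0\le1/2$. By (4) and the continuity of $b$, its solution is continuous in time. Between the times $t_k$, the implicit function theorem makes it a $C^{1,2}$ function of $(t,X_t)$ and of the fixed past observations. Thus $H$ is an Itô process.

We have $b_t=\Pi_tb_t\Pi_t$. So the components $\Pi_tH$ solve a closed equation, and $\hat\alpha$ is a Markov profile. The same fact gives
$$\ell_k(X^i_{t_k})\cdot H^i_{t_k}=\lambda_kf(X^i_{t_k})\sum_jJ_{ij}f(X^j_{t_k}).\tag{16}$$

Fix an arbitrary profile $\alpha$. Write $Z^i=(X^i,H^i)$ and $\delta^i=\alpha^i-\hat\alpha^i$. A superscript $i$ on a function means evaluation at $(t,Z^i_t)$. We use the matrices of Section III A with
$$b=b_t,\qquad D_i=\nabla M^i,\qquad\Lambda_i=M^i_x(M^i_x)^{\mathsf T}.$$

Differentiating $H=Km$ gives $dH^i=w^idt+dY^i$, where $dY=K\,dm$. The martingale part of $dm^i$ is that of $M^i_xdB^i+D_idY^i$. Solving for $Y$, we find that the martingale part of $dY^i$ is $\sum_jG_{ij}M^j_xdB^j$. Itô's formula for a function $u$ now reads
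$$du^i=\big((\mathcal Lu)^i+u^i_x\delta^i+\mathcal E^iu\big)dt+u^i_x\,dB^i+\nabla u^i\,dY^i,\tag{17}$$
where
$$\mathcal E^iu=\tfrac12(k^i-\kappa_t):\nabla^2u^i+\nabla u^i_x\,g^iM^i_x.$$
Taking $u=M$, using $\mathcal LM=0$ and solving again, we obtain the exact identity
$$dY^i=\sum_jG_{ij}\big[M^j_x(dB^j+\delta^jdt)+\mathcal E^jM\,dt\big].\tag{18}$$

We measure the error by $e^i=|g^i|+|k^i-\kappa_t|$. It is a function of the path and of $J$, not of the strategies. It satisfies $e^i\le C_*$ and
$$|\mathcal E^iu|\le Ce^i\big(|\nabla^2u^i|+|\nabla u^i_x|\big).$$

### C. Self-consistency

**Lemma 4.** *If $\varphi\in C^2(\mathbb R^n)$ and $|\nabla\varphi|,|\nabla^2\varphi|\le1$, then $\mathbb E|\langle\varphi(H_0)\rangle-E\varphi(h_0)|^2\le C_*\eta_N^2$.*

*Proof.* We omit the time index $0$. Differentiating (6) gives $\partial_{ij}H^p=S_{pi}m^j$ and $\partial_{ij}m^p=(RD)_{pi}m^j$. So $\langle\varphi(H)\rangle$ is $C$-Lipschitz in $J$, and its variance is at most $C_*/N$. It remains to bound
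$$\theta=\sup_\varphi|\mathbb E\langle\varphi(H)\rangle-E\varphi(h_0)|,$$
which is finite because $\|H\|\le C$.

Let $(P_s)$ be the Ornstein–Uhlenbeck semigroup with invariant law $\mathcal N(0,Q)$, and let $u=\int_0^\infty(P_s\varphi-E\varphi(h_0))\,ds$. Then $|\nabla u|,|\nabla^2u|\le1$ and
$$h\cdot\nabla u-Q:\nabla^2u=\varphi-E\varphi(h_0).$$
Insert (6) in $H^i\cdot\nabla u(H^i)$ and apply (13). The terms containing $S_{ij}$ or $(RD)_{ji}$ contribute at most $C_*N^{-1/2}$, by Cauchy–Schwarz. Up to this error,
$$\mathbb E\langle H\cdot\nabla u(H)\rangle=\frac1N\sum_i\mathbb E\Big[\beta^2\nabla^2u(H^i):S_{ii}\langle mm^{\mathsf T}\rangle+\nabla u(H^i)\cdot\Delta m^i\Big].$$
By (14),
$$\theta\le C\,\mathbb E\big|Q-\beta^2\langle mm^{\mathsf T}\rangle\big|+C\,\mathbb E\big|b_0-\rho\beta^2\langle D\rangle\big|+C_*\eta_N.$$
We bound the means of these two matrices by testing them against unit matrices. By (5) and (7), the means have norm at most $C\beta^2\theta$. By the variance bound, the fluctuations contribute at most $C_*N^{-1/2}$. Thus $\theta\le C\beta^2\theta+C_*\eta_N$, which proves the lemma for small $\beta$. ∎

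For a family of processes write $\|y\|_2^2=\mathbb E\int_0^T\|y_t\|^2dt$, the trajectories being those of $\alpha$.

**Lemma 5.** *Every profile satisfies*
$$\|e\|_2\le C\beta^2\|\delta\|_2+C_*\eta_N,\tag{19}$$
$$\mathbb E|\langle\Psi(X)\rangle-\mu(\Psi)|\le C_\Psi(\|\delta\|_2+C_*\eta_N).\tag{20}$$

*Proof.* Take $\psi$ and $\varphi$ as in Lemma 1, with at most $n^2$ components. Integrate (17) for $u=\varphi$ over $[0,\tau]$ and average over $i$. Since $E\psi(z_\tau)=E\varphi(0,z_0)$, the difference $\langle\psi(Z_\tau)\rangle-E\psi(z_\tau)$ is a sum of four terms.

1. The initial error is at most $C_*\eta_N$ in $L^2$, by Lemma 4.
2. The drift is at most $C\int_0^\tau(\tau-t)^{-1/2}(\|\delta_t\|+\|e_t\|)dt$, by (8), (18) and $\|G\|_{\rm op}\le10\beta$.
3. The martingale $N^{-1}\sum_{i,j}\int\nabla\varphi^iG_{ij}M^j_xdB^j$ has variance at most $C_*/N$, again because $\|G\|_{\rm op}$ is bounded.
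4. The last term is the average of the orthogonal martingales $\mathcal N^i=\int\varphi^i_xdB^i$. Solve (17) for $\mathcal N^i$. Since $\varphi$ is bounded, and all other terms are bounded in mean square on average over $i$, we get $\mathbb E\|\mathcal N_t\|^2\le C_*$ uniformly for $t<\tau$. So this term also has variance at most $C_*/N$.

Therefore
$$\big(\mathbb E|\langle\psi(Z_\tau)\rangle-E\psi(z_\tau)|^2\big)^{1/2}\le C\int_0^\tau\frac{(\mathbb E\|\delta_t\|^2+\mathbb E\|e_t\|^2)^{1/2}}{\sqrt{\tau-t}}\,dt+C_*\eta_N.$$
By (7) this applies, up to a factor $C$, to
$$\psi=\nabla M(\tau)\qquad\text{and}\qquad\psi=(M_xM_x^{\mathsf T}+\nabla M\kappa_\tau\nabla M^{\mathsf T})(\tau).$$
By (5), the two discrepancies on the right of (14)–(15) are at most $\beta^2$ times the errors for these two functions. Young's convolution inequality gives $\|e\|_2\le C\beta^2(\|\delta\|_2+\|e\|_2)+C_*\eta_N$. This proves (19).

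For (20), solve $\mathcal L\varphi=0$ backward from $\varphi=1$, multiplying $\varphi$ by $\psi_l$ at each time $s_l$. The nonsingular form of (8) applies on each of the resulting intervals. Repeat the computation for the continuous process $\varphi(t,Z^i_t)\prod_{s_l<t}\psi_l(X^i_{s_l})$. The result is the bound $C_\Psi(\|\delta\|_2+\|e\|_2+C_*\eta_N)$, and (19) gives (20). ∎

### D. The equilibrium condition

So far the profile was arbitrary. To use its regret we need to compare the laws before and after one deviation.

**Lemma 6.** *Let $P'$ have density process $\mathcal Z_t=\exp(\int_0^tv\,dB-\frac12\int_0^tv^2ds)$ with respect to $P$, where $|v|\le\operatorname{diam}A$. Put $\mathcal A=\int_0^Tv^2dt$. Then*
$$E_P(\mathcal Z_T-1)^2=E_P\int_0^T\mathcal Z_t^2v_t^2dt\le CE_P\mathcal A,\qquad E_P\mathcal A\le CE_{P'}\mathcal A.$$

*Proof.* Suppose $P_2$ is obtained from $P_1$ by adding the drift $sv$, with $|s|\le2$, and call the density $\xi$. Then $E_1(\sqrt\xi-1)^2\le-E_1\log\xi\le2E_1\mathcal A$. Since $\mathcal A\le C$, the triangle inequality gives
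$$(E_2\mathcal A)^{1/2}\le(E_1\mathcal A)^{1/2}+C\big(E_1(\sqrt\xi-1)^2\big)^{1/2}\le C(E_1\mathcal A)^{1/2}.$$
The choice $P_1=P'$, $s=-1$ proves the second claim. With $P_1=P$ and $s=2$ we have $\mathcal Z_T^2=\xi e^{\mathcal A}$. So $E_P\mathcal Z_T^2-1=E_2(e^{\mathcal A}-1)\le CE_P\mathcal A$. The equality in the first claim is Itô's isometry. ∎

*Proof of Theorem 1.* Apply (17) to $V$, and use (3), (4), (16) and (18). For every profile,
$$\mathcal C_i(\alpha)=V(0,0,H^i_0)+E^\alpha\int_0^T\big(q^i+\nabla V^i\cdot g^iM^i_x\,\delta^i+\Xi^i\big)dt,\tag{21}$$
where
$$q^i=L(\alpha^i)-L(\hat\alpha^i)+V^i_x\delta^i,\qquad \Xi^i=\nabla V^i\cdot\Big(\sum_{j\ne i}G_{ij}M^j_x\delta^j+\sum_jG_{ij}\mathcal E^jM\Big)+\mathcal E^iV.$$
Strong convexity gives $q^i\ge\frac12(\delta^i)^2$. The middle term of the integrand in (21) is at most $Ce^i|\delta^i|$ in absolute value. The bound on $\|G\|_{\rm op}$ gives
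$$\|\Xi_t\|\le C\beta\|\delta_t\|+C\|e_t\|.\tag{22}$$
As a function of the path, $\Xi^i$ does not depend on the strategy of player $i$.

Write $[y]^2=E^\alpha\int_0^T|y_t|^2dt$. If player $i$ adds $v$ to the control, Lemma 6 and Cauchy–Schwarz show that the expectation of $\int\Xi^idt$ changes by at most $C[v][\Xi^i]$.

*(b)* Let $\varepsilon_i$ be the regret of player $i$ at fixed $J$. The deviation to $\hat\alpha^i$ has $v=-\delta^i$, and it removes the first two terms of the integrand in (21). Hence
$$E^\alpha\int_0^Tq^idt\le\varepsilon_i+C[\delta^i]\big([e^i]+[\Xi^i]\big).$$
Since $[\delta^i]^2\le2E^\alpha\int q^idt$, this implies
$$E^\alpha\int_0^Tq^idt\le2\varepsilon_i+C[e^i]^2+C[\Xi^i]^2.$$
Average over $i$ and $J$, and use (19) and (22):
$$\tfrac12\|\delta\|_2^2\le\mathbb E\int_0^T\langle q\rangle dt\le2\varepsilon(\alpha)+C\beta^2\|\delta\|_2^2+C_*\eta_N^2.\tag{23}$$
For small $\beta$ this proves (b).

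*(a)* Take $\alpha=\hat\alpha$, and let player $i$ add an arbitrary $v$. By Lemma 6, the term $q^i$ then costs at least $[v]^2/C$. The middle term contributes at most
$$CE^{\hat\alpha}\int_0^T\mathcal Z_te^i|v|\,dt\le C[e^i][v].$$
The gain from deviating is therefore at most
$$C[v]\big([e^i]+[\Xi^i]\big)-[v]^2/C\le C'\big([e^i]^2+[\Xi^i]^2\big).$$
The right side does not depend on $v$. By (19) and (22) with $\delta=0$, its average is at most $C_*\eta_N^2$.

*(c)* The first bound follows from (20) and (b). Combining (b) with (19) and (21)–(23) gives
$$\mathbb E\big\langle|\mathcal C(\alpha)-V(0,0,H_0)|\big\rangle\le C(\varepsilon+\sqrt\varepsilon)+C_*\eta_N.$$
Lemma 4, applied to $V(0,0,\cdot)/C$, gives the second bound. ∎

### E. Interactions at all times

*Proof of Theorem 2.* Let $t'$ be the rounded value of $t$, and put $y^i_t=\sum_jJ_{ij}f(X^j_t)$. The interaction costs for $\lambda^{(p)}$ and $\lambda$ differ by
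$$\chi^i=\int\Big[\big(f(X^i_{t'})-f(X^i_t)\big)y^i_t+f(X^i_{t'})(y^i_{t'}-y^i_t)\Big]\lambda(dt).$$
We have $\|y_t\|\le\|J\|_{\rm op}$ and $\|y_{t'}-y_t\|\le C\|J\|_{\rm op}\|X_{t'}-X_t\|$. Given the past at time $t$, the increment $X^i_{t'}-X^i_t$ has second moment at most $C/p$. Hence $E^\alpha\|\chi\|^2\le C\|J\|_{\rm op}^2/p$.

By Lemma 6, the expectation of $|\chi^i|$ after any deviation of player $i$ is at most $C(E^\alpha|\chi^i|^2)^{1/2}$. So replacing $\lambda$ by $\lambda^{(p)}$ changes $\varepsilon(\alpha)$ by at most $Cp^{-1/2}$. It changes $\langle\mathcal C(\alpha)\rangle$ by at most the same amount in $L^1$. Both bounds are uniform in $N$ and $\alpha$.

By Theorem 1(a), the TAP profiles for $\lambda^{(p(N))}$ have vanishing regret for $\lambda$, provided $p(N)\to\infty$ slowly enough. For any sequence with vanishing regret, Theorem 1(c) gives
$$\limsup_N\mathbb E|\langle\Psi(X)\rangle-\mu_p(\Psi)|\le C_\Psi p^{-1/4},\qquad\limsup_N\mathbb E|\langle\mathcal C\rangle-r_p|\le Cp^{-1/4}.$$
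Since such a sequence exists, $\mu_p(\Psi)$ and $r_p$ are Cauchy sequences. Bounded drifts make the laws $\mu_p$ and the laws of the $X^i$ tight. The functions $\Psi$ determine a law on paths, so all the claims follow. ∎

## IV. Comparison with the replica symmetric solution

The effective agent of [5] feels two Gaussian fields, one averaged inside the logarithm and one outside. Integrating out the first gives the following description, which we write for a general $f$. Given a centered Gaussian field $\zeta$ with covariance $\mathsf F$, let $\mu_\zeta$ have density proportional to
$$\exp\Big[-\phi(x_T)-\int_0^T\nu(x_t)dt-\beta\int\zeta_sf(x_s)\lambda(ds)+\frac{\beta^2}2\iint(\mathsf D-\mathsf F)(s,s')f(x_s)f(x_{s'})\lambda(ds)\lambda(ds')\Big]$$
with respect to Wiener measure $\mathsf W$. The agent has law $\mu^{\rm RS}=E_\zeta\mu_\zeta$, and the replica symmetric equations are
$$\mathsf D(s,s')=\mu^{\rm RS}\big(f(x_s)f(x_{s'})\big),\qquad\mathsf F(s,s')=E_\zeta\big[\mu_\zeta(f(x_s))\,\mu_\zeta(f(x_{s'}))\big].\tag{24}$$

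**Theorem 3.** *Let $\rho=1$.*

*(i) Assume (A1)–(A3), with $\nu=\phi=0$, $f=\sin$ and $L^*(p)=p^2/2+O(p^4)$. Let $\mu$ be the limit in Theorem 2. For every solution of (24), as $\beta\to0$,*
$$\frac{d\mu}{d\mathsf W}-\frac{d\mu^{\rm RS}}{d\mathsf W}=\beta^2\big(\Theta-\mathsf W(\Theta)\big)+O(\beta^3)\quad\text{in }L^1(\mathsf W),$$
*where*
$$\Theta(x)=\frac14\int_0^T(1+e^{-2t})\Big(\int_{(t,T]}e^{t-s}\lambda(ds)\Big)^2\sin^2x_t\,dt.$$
*In particular $\mu\ne\mu^{\rm RS}$ for all small $\beta>0$.*

*(ii) Take the unbounded model with $A=\mathbb R$, $L(u)=u^2/2$, $f(x)=x$, $\nu(x)=x^2/2$, $\phi=0$ and $\lambda(dt)=dt$, and fix $\beta>0$. For $T\le T_0(\beta)$, with probability tending to one, the game has an exact linear Markov equilibrium. For this equilibrium, up to an error that vanishes in probability as $N\to\infty$,*
$$E^\alpha\|X_T\|^2=\mathsf D(T,T)+\frac{\beta^2T^5}{30}+O(T^7).$$
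*Here $(\mathsf D,\mathsf F=0)$ is the solution of (24) that continues the one at $\beta=0$.*

Part (i) compares a game with bounded controls to equations derived for the quadratic cost. The correction $\Theta$ does not depend on how that cost is truncated. Part (ii) involves no truncation.

*Proof of (i).* First take $\lambda$ finitely supported. Random errors are meant in every fixed $L^q$, uniformly in $\lambda$. Let
$$M^0_k(t,x)=\sqrt{\lambda_k}\,e^{-(t_k-t)/2}\sin x\;\mathbf 1_{t<t_k}$$
be the solution of the backward heat equation with the data of $M$.

At $h=0$, the function $V$ solves $\partial_tV+\frac12V_{xx}-L^*(V_x)=O(\beta^2)$ with zero data. Duhamel's formula shows that $V$, $V_x$ and $a$ are $O(\beta^2)$ there. So at $h=0$ both $M$ and $\nabla V$ solve the equation of $M^0$ up to a source $O(\beta^2)$. Together with (7), this gives
$$|V_x|+|M-M^0|+|M_x-M^0_x|+|\nabla V-M^0|+|\nabla V_x-M^0_x|\le C(|h|+\beta^2).$$
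By Lemma 2, $h_t=O(\beta)$. Since $M^0(0,0)=0$, (5) gives $\operatorname{tr}Q\le C\beta^2(\operatorname{tr}Q+\beta^4)$, and so $h_0=O(\beta^3)$. By (12), both $\kappa_t$ and $\dot b_t$ equal $\beta^2\Gamma_t+O(\beta^3)$, where
$$\Gamma_t=E\big[(M^0_xM_x^{0\mathsf T})(t,B_t)\big].$$

Let $P_0$ be the law of (2) with the drift of $x$ removed. Under $P_0$, the path $x$ is a Brownian motion independent of $W$ and $h_0$. The effective law has log-density
$$U=\int a\,dx-\frac12\int a^2dt=-\int V_x\,dx-\int L^*(V_x)\,dt+O(\beta^3).$$
Put $\sigma=\sum_k\ell_k(x_{t_k})$. The coordinate $k$ of $h$ is frozen after $t_k$, so Itô's formula for $V$ under $P_0$ gives
$$\begin{aligned}
U&=V(0,z_0)-\sigma\cdot h_T+\int\nabla V\cdot\kappa_t^{1/2}dW+O(\beta^3)\\
&=V(0,0,0)+\int\sigma\cdot\dot b_tM\,dt-\int(\sigma-\nabla V)\cdot\kappa_t^{1/2}dW+O(\beta^3).
\end{aligned}$$
Conditionally on $x$, the last integral is a centered Itô integral. Since $a$ is bounded, $e^U=1+U+U^2/2+O(\beta^3)$. Taking the conditional expectation given $x$, we find
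$$\frac{d\mu}{d\mathsf W}=\text{const}+\beta^2\int_0^T\Big[\sigma\cdot\Gamma_tM^0+\tfrac12(\sigma-M^0)\cdot\Gamma_t(\sigma-M^0)\Big]dt+O(\beta^3).$$
The cross terms cancel. Itô's isometry gives $\int\Gamma_tdt=\mathsf W(\sigma\sigma^{\mathsf T})$. Since $E\cos^2B_t=(1+e^{-2t})/2$, we have $\frac12\int M^0\cdot\Gamma_tM^0dt=\Theta$. The integral thus equals $\Theta_0+\Theta$, where
$$\Theta_0(x)=\frac12\iint E[\sin B_s\sin B_{s'}]\,\sin x_s\sin x_{s'}\,\lambda(ds)\lambda(ds').$$
Normalization fixes the constant. For general $\lambda$, test this expansion against continuous functions bounded by one and pass to the limit along $\lambda^{(p)}$.

In (24) we have $|\mathsf D|,|\mathsf F|\le1$, so $d\mu_\zeta/d\mathsf W=1+O(\beta)$. Hence $\mathsf F=O(\beta^2)$ and $\mathsf D(s,s')=E[\sin B_s\sin B_{s'}]+O(\beta)$. The term linear in $\zeta$ is then $O(\beta^2)$ and centered. It follows that
$$\frac{d\mu^{\rm RS}}{d\mathsf W}=1+\beta^2\big(\Theta_0-\mathsf W(\Theta_0)\big)+O(\beta^3).$$
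Subtracting proves the expansion. The functional $\Theta$ is continuous and nonconstant, so the two laws differ for small $\beta>0$. ∎

*Proof of (ii).* Work on $\|J\|_{\rm op}\le3\beta$. Let $\Sigma=I+J$, and let $\mathrm d(\cdot)$ denote the diagonal part of a matrix. Consider feedbacks $\alpha=-\mathsf A(t)X$, with propagator $\Phi(s,t)$ defined by $\partial_s\Phi=-\mathsf A(s)\Phi$ and $\Phi(t,t)=I$. Let $\mathsf e_i=\mathbf e_i\mathbf e_i^{\mathsf T}$. Up to a function of time, the cost-to-go of player $i$ is $\frac12x\cdot P^i(t)x$, where
$$P^i(t)=\int_t^T\Phi^{\mathsf T}\big(\mathsf e_i+\mathsf e_iJ+J\mathsf e_i+\mathsf A^{\mathsf T}\mathsf e_i\mathsf A\big)\Phi\,ds.$$
Here $\Phi=\Phi(s,t)$ and $\mathsf A=\mathsf A(s)$.

This function solves the HJB equation of player $i$ exactly when $\mathsf A$ and $P^i$ have the same $i$th row. The verification theorem then gives an equilibrium against all square-integrable deviations. The condition for all $i$ reads
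$$\mathsf A(t)=\int_t^T\big[\mathrm d(\Phi)\Sigma\Phi+\mathrm d(J\Phi)\Phi+\mathrm d(\mathsf A\Phi)\mathsf A\Phi\big]ds.\tag{25}$$
The map $\mathrm d$ does not increase operator norms. So (25) is a contraction on $\{\sup_t\|\mathsf A\|_{\rm op}\le1\}$ for $T\le T_0(\beta)$, uniformly in $N$.

Put $\tau=T-t$ and $\tau'=T-s$. From (25) we get $\mathsf A=\tau\Sigma+O(\tau^3)$, and then $\Phi=I-\frac12(\tau^2-\tau'^2)\Sigma+O(\tau^4)$. Since $\mathrm d(J)=0$, the integrand in (25) is
$$\Sigma-\tfrac12(\tau^2-\tau'^2)\big(\Sigma+\Sigma^2+\mathrm d(J^2)\big)+\tau'^2\Sigma+O(\tau^4).$$
Therefore, in operator norm,
$$\mathsf A(t)=\tau\Sigma-\frac{\tau^3}3\big(\Sigma^2+\mathrm d(J^2)\big)+O(\tau^5).$$
Using $N^{-1}\operatorname{tr}J^2\to\beta^2$, we obtain
$$E^\alpha\|X_T\|^2=\frac1N\int_0^T|\Phi(T,t)|^2dt=T-\frac{T^3}3+\Big(\frac{2(1+\beta^2)}{15}+\frac{\beta^2}{30}\Big)T^5+O(T^7)+o(1).$$

Now let $\mathsf D_0$ be the covariance operator of the agent at $\beta=0$. With $\mathsf F=0$, (24) reads $\mathsf D=(\mathsf D_0^{-1}-\beta^2\mathsf D)^{-1}$. For small $T$, the branch that continues $\mathsf D_0$ is the average of $(\mathsf D_0^{-1}+y)^{-1}$ over the semicircle law of variance $\beta^2$. That operator is the covariance for the potential $(1+y)x^2/2$. Its kernel at $(T,T)$ is $\tanh(T\sqrt{1+y})/\sqrt{1+y}$. Averaging over $y$ gives
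$$\mathsf D(T,T)=T-\frac{T^3}3+\frac{2(1+\beta^2)}{15}T^5+O(T^7),$$
which completes the proof. ∎

## V. Conclusions and Perspectives

Under (A1)–(A3) and for small $\beta$, the closed-loop game with couplings of size $N^{-1/2}$ has a single limit, described by (2)–(5). The cavity method does give a dimensional reduction, as suggested in [5], but the reduced problem differs from the cooperative one. It contains a second backward equation, for the forecast that the population makes about the player.

The convergence theorems need both the boundedness assumptions and small $\beta$. For the unbounded model we have only treated the linear equilibrium of Theorem 3(ii), and we do not claim that it is unique. At stronger coupling the TAP equations (6) need no longer be a contraction. It remains open where the description above stops being valid, and whether the forecasts then break replica symmetry.
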